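\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rp}{\operatorname{Re}}

\begin{document}

\title[Convergence Rate versus Controller Order]{Robust Regulation of Infinite-Dimensional Port-Hamiltonian Systems: Convergence Rate versus Controller Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast a finite-dimensional controller can robustly regulate a linear port-Hamiltonian system of order $N$ on an interval. We assume that the Hamiltonian density has bounded variation and sufficiently small jumps, that the inputs and outputs together determine the boundary values at both ends (or at one end, under a suitable dissipative condition at the other), and that no eigenvalue of the exosystem is a zero of the plant. Passivity is not assumed. For every large $d$ we construct a robust controller of order at most $d$ with exponential convergence rate $cd^{N-1}$. For $N\ge2$, every rate $\alpha$ is therefore attained with order $O(\alpha^{1/(N-1)})$. For each $N$ we exhibit a plant in this class for which the rate $d^{N-1}$ is optimal up to a constant factor. For $N=2$ it is an Euler--Bernoulli beam with piecewise constant mass density.
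\end{abstract}

\maketitle

\section{Introduction}

Strings, beams, transmission lines and linear dispersive equations on an interval can all be written as port-Hamiltonian systems. A robust regulator makes the output of such a system follow a reference signal in spite of disturbances and errors in the model. This paper concerns the speed of the convergence, and the number of controller states that a given speed requires.

By the {\itshape internal model principle} \cite{FraWon}, a robust regulator has to reproduce the dynamics of the exosystem that generates the signals. What remains of the design is the stabilization of the loop. For a stable plant this can be done with a small gain \cite{Dav,HamPoh,RebWei}. Humaloja and Paunonen \cite[Thm.~8]{HumPau} combined a small gain with boundary damping to obtain a minimal order regulator for impedance passive port-Hamiltonian systems of any order $N$, controlled and measured at both ends. The convergence rate in their theorem is positive but unspecified.

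Our main result, Theorem~\ref{thm:main}, is that for every large $d$ a controller of order at most $d$ achieves the rate $cd^{N-1}$. In particular, the rate can be prescribed freely when $N\ge2$. The plant may be controlled at both ends or at one end (Definition~\ref{def:phs}), it need not be passive or well-posed, and the exosystem may have Jordan blocks. We assume that the plant has no zeros at the eigenvalues of the exosystem, which is necessary, and that the density has bounded variation and small jumps. The minimal order statement of \cite{HumPau} also holds for these plants. Our second result, Theorem~\ref{thm:lower}, gives for every $N$ a plant in this class on which no controller of order $d$ achieves a rate above $C(d+1)^{N-1}$. Thus the growth of the rate in Theorem~\ref{thm:main} is optimal for the class, and for $N=1$ the rate cannot in general be prescribed.

Our assumption on the density is stronger than the one in \cite{HumPau}, where measurable densities are allowed. For those, however, strict boundary dissipation need not give exponential stability \cite[Sec.~7.3]{KueWau}, so the stability result \cite[Lem.~7]{HumPau} also requires some additional hypothesis.

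The results of \cite{HumPau} have been extended in several ways. The internal model principle for boundary control systems was developed further in \cite{HumKur,PauLeG}, and \cite{PauLeG} gives low-gain regulators for passive systems with $N\le2$, Lipschitz densities and partial control. Passive controllers without a small gain are studied in \cite{LiZho,Pau19}. In these designs the rate is not assigned. Finite-dimensional regulators with better stability margins were constructed in \cite{PauPha,PhaPau} for parabolic equations and beams with Kelvin--Voigt damping. For undamped systems, arbitrary decay rates have been obtained by feedback from the full state \cite{Kom,SmyGuo}. We are not aware of an earlier sharp relation between rate and controller order for the class considered here.

Our construction follows the classical plan of moving finitely many eigenvalues and approximating the resulting compensator \cite{CurSal}, \cite[Ch.~9]{CurZwa}. The high frequencies are handled by a multiplier argument in the spirit of \cite{Aug,AugJac}; for $N=1$, densities of bounded variation were treated in \cite{Sch}. The additional ingredients are a feedthrough term scaled to a chosen wave number, a degree bound for an approximate Bezout identity, and a result on the zeros of exponential polynomials that is uniform in the coefficients.

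Section~\ref{sec:pec} describes the control loop, and Section~\ref{sec:rorp} states the regulation problem with a given rate. Section~\ref{sec:phs} introduces port-Hamiltonian systems and the scaled feedback. The controller is constructed in Section~\ref{sec:rrc}, and the bound valid for all controllers is proved in Section~\ref{sec:example}. The Appendix contains the multiplier estimate.

We write $\D(A)$ and $\sigma(A)$ for the domain and the spectrum of an operator $A$, and $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants whose values may change from line to line.

\section{The plant, exosystem and controller}\label{sec:pec}

Let $X$ be a Hilbert space, and let $\A:\D(\A)\subset X\to X$ and $\B,\C:\D(\A)\to\CC^p$ be linear. The plant is
\[
\dot x(t)=\A x(t),\qquad \B x(t)=u(t)+w(t),\qquad y(t)=\C x(t).
\]
The disturbance and the reference come from a finite-dimensional exosystem
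\[
\dot v(t)=Sv(t),\qquad w(t)=Ev(t),\qquad y_{ref}(t)=-Fv(t),
\]
where $\sigma(S)$ lies in the closed right half-plane. We denote the minimal polynomial of $S$ by $\mu$ and its degree by $q$. A {\itshape controller of order $d$} is a system
\[
\dot z(t)=\G_1z(t)+\G_2e(t),\qquad u(t)=Kz(t)+De(t)
\]
on $\CC^d$, driven by the error $e=y-y_{ref}$. On $X\times\CC^d$ we set
\begin{gather*}
A_e(x,z)=(\A x,\ \G_1z+\G_2\C x),\qquad C_e(x,z)=\C x,\\
\D(A_e)=\{(x,z)\in\D(\A)\times\CC^d:\ (\B-D\C)x=Kz\}.
\end{gather*}

\begin{definition}
Let $\alpha\ge0$. The closed loop is {\upshape $\alpha$-stable} if $\B-D\C$ is surjective, $A_e$ generates a $C_0$-semigroup $T_e$ with growth bound less than $-\alpha$, and $C_e$ is admissible, that is, $\int_0^1|C_eT_e(t)x_e|^2dt\le C\|x_e\|^2$ for $x_e\in\D(A_e)$.
\end{definition}

Suppose that the closed loop is $\alpha$-stable. Summation over unit intervals gives
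\begin{equation}\label{eq:adm}
\int_0^\infty e^{2\alpha t}|C_eT_e(t)x_e|^2dt\le C\|x_e\|^2,
\end{equation}
which defines $C_eT_e(\cdot)x_e$ for all $x_e$ by continuity. Moreover, there is a linear map $\Sigma=(\Pi,\Gamma)$ with values in $\D(\A)\times\CC^d$ such that, with $\Delta=\C\Pi+F$,
\begin{equation}\label{eq:steady}
\Pi S=\A\Pi,\qquad \Gamma S=\G_1\Gamma+\G_2\Delta,\qquad \B\Pi=K\Gamma+D\Delta+E.
\end{equation}
Indeed, choose $\Pi_0$ with $(\B-D\C)\Pi_0=E+DF$ and put $\Sigma=(\Pi_0,0)+\Sigma_1$, where
\[
\Sigma_1S-A_e\Sigma_1=\big(\A\Pi_0-\Pi_0S,\ \G_2(\C\Pi_0+F)\big).
\]
Since $\sigma(S)\cap\sigma(A_e)=\emptyset$, this equation can be solved column by column after triangularizing $S$. The closed-loop state with initial value $x_{e0}$ is $T_e(t)(x_{e0}-\Sigma v(0))+\Sigma v(t)$, and the error is
\begin{equation}\label{eq:error}
e(t)=C_eT_e(t)(x_{e0}-\Sigma v(0))+\Delta v(t).
\end{equation}
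These formulas give the classical solution when the initial data are compatible with the boundary condition, and they define the solution for all other data.

\section{The robust output regulation problem with a given rate}\label{sec:rorp}

The following is the problem of \cite[Sec.~3]{HumPau} with the rate made explicit.

\smallskip
\noindent{\bf The Robust Output Regulation Problem with Rate $\alpha>0$.} Find a controller with the following properties.
\begin{enumerate}
\item The closed loop is $\alpha$-stable.
\item For all initial states, $e^{\alpha\cdot}e(\cdot)\in L^2(0,\infty;\CC^p)$.
\item Whenever $(\A,\B,\C,E,F)$ are replaced by other operators for which the closed loop is $\tilde\alpha$-stable, property (2) holds with $\tilde\alpha$ in place of $\alpha$.
\end{enumerate}

\smallskip
We use the internal model in the form of the filter
\begin{equation}\label{eq:filter}
\mu(d/dt)\eta(t)=e(t).
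\end{equation}
A controller {\itshape contains} this filter if the first $pq$ components of its state are $(\eta,\dot\eta,\dots,\eta^{(q-1)})$. The next lemma is a standard form of the internal model principle; compare \cite[Thm.~4]{HumPau} and \cite[Thm.~4.2]{PauLeG}.

\begin{lemma}\label{lem:im}
A controller that contains the filter \eqref{eq:filter} and makes the closed loop $\alpha$-stable solves the problem with rate $\alpha$.
\end{lemma}

\begin{proof}
Consider the nominal plant or a perturbed one as in (3). Let $\Gamma_0,\dots,\Gamma_{q-1}$ be the first $q$ block rows of $\Gamma$. The second equation in \eqref{eq:steady} gives $\Gamma_j=\Gamma_0S^j$ and $\Delta=\Gamma_0\mu(S)=0$. The claim follows from \eqref{eq:adm} and \eqref{eq:error}.
\end{proof}

\section{Port-Hamiltonian systems and scaled boundary feedback}\label{sec:phs}

Let $P_1,\dots,P_N\in\CC^{n\times n}$ satisfy $P_j^*=(-1)^{j+1}P_j$, with $P_N$ invertible. Let $P_0,\Hh\in L^\infty(a,b;\CC^{n\times n})$ satisfy $P_0+P_0^*\le0$ and $m_1I\le\Hh=\Hh^*\le m_2I$ with $m_1>0$. On $X=L^2(a,b;\CC^n)$ with the inner product $\langle\cdot,\Hh\cdot\rangle_{L^2}$ we consider, as in \cite{Aug,HumPau},
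\[
\A x=\sum_{j=0}^NP_j\varphi^{(j)},\qquad \varphi:=\Hh x\in H^N(a,b;\CC^n).
\]
Write $\vec\varphi=(\varphi,\varphi',\dots,\varphi^{(N-1)})$. Integration by parts yields
\begin{equation}\label{eq:green}
2\rp\langle\A x,x\rangle_X\le\langle Q\vec\varphi(b),\vec\varphi(b)\rangle-\langle Q\vec\varphi(a),\vec\varphi(a)\rangle.
\end{equation}
Here $Q$ is the invertible Hermitian matrix whose blocks, indexed by $0\le i,j<N$, are $Q_{ij}=(-1)^iP_{i+j+1}$ for $i+j<N$ and $Q_{ij}=0$ otherwise.

\begin{definition}\label{def:phs}
Let $\D(\A)=\{x:\varphi\in H^N,\ \vec\varphi(a)\in\LL\}$, where the $p$-dimensional subspace $\LL\subset\CC^{nN}$ and the trace $\tau:\D(\A)\to\CC^{2p}$ are of one of the following types.
\begin{enumerate}[(i)]
\item {\upshape Control at both ends:} $p=nN$, $\LL=\CC^{nN}$ and $\tau x=(\vec\varphi(b),\vec\varphi(a))$.
\item {\upshape Control at one end:} $2p=nN$, the matrix $Q$ has $p$ positive and $p$ negative eigenvalues, $\langle Q\xi,\xi\rangle\ge0$ for $\xi\in\LL$, and $\tau x=\vec\varphi(b)$.
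\end{enumerate}
Let $\B=W_B\tau$ and $\C=W_C\tau$, where $W_B,W_C\in\CC^{p\times2p}$ and $\left[\begin{smallmatrix}W_B\\W_C\end{smallmatrix}\right]$ is invertible. We then call $(\A,\B,\C)$ a {\upshape port-Hamiltonian system of order $N$}.
\end{definition}

Type (i) is the class of \cite[Def.~6]{HumPau}. Type (ii) includes a clamped Euler--Bernoulli beam controlled by a force and a moment at its tip. In neither case do we assume passivity, or that the open loop generates a semigroup.

\begin{assumption}\label{ass:H}
The function $\Hh^{-1}$ has bounded variation, and each of its jumps has norm less than $\delta_0$. Here $\delta_0>0$ is the number fixed in the proof of Lemma~\ref{lem:obs}, which depends only on $N$, $P_N$, $m_1$ and $m_2$.
\end{assumption}

All continuous densities of bounded variation, and in particular all Lipschitz densities, satisfy this assumption. It is in force in this section and the next.

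For $k\ge1$ let $\Lambda_k=\diag(I,k^{-1}I,\dots,k^{1-N}I)$, and let $\tau_k$ be the trace $\tau$ with $\vec\varphi$ replaced by $\Lambda_k\vec\varphi$. Then $|\tau_kx|$ is nonincreasing in $k$, and $k^{1-N}|\tau x|\le|\tau_kx|\le|\tau x|$. Furthermore,
\begin{equation}\label{eq:Qk}
\langle Q\xi,\xi\rangle=k^{N-1}\langle Q_k\Lambda_k\xi,\Lambda_k\xi\rangle,\qquad Q_k\to Q_\infty\quad(k\to\infty),
\end{equation}
where the invertible matrix $Q_\infty$ retains only the blocks of $Q$ with $i+j=N-1$.

The next lemma provides a static feedback that damps all frequencies above $2\kappa^N$ at a rate proportional to $\kappa^{N-1}$.

\begin{lemma}\label{lem:static}
There are $c_0\in(0,1]$, $\kappa_0\ge1$ and $C$ with the following property. For each $\kappa\ge\kappa_0$ there is a matrix $D_\kappa$ with $\|D_\kappa\|\le C\kappa^{N-1}$ such that, with $\B_\kappa=\B-D_\kappa\C$ and $\alpha_\kappa=c_0\kappa^{N-1}$, every $x\in\D(\A)$ satisfies
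\begin{equation}\label{eq:diss}
\rp\langle\A x,x\rangle_X\le\kappa^{N-1}\big(C|\B_\kappa x|^2-C^{-1}|\tau_\kappa x|^2\big)
\end{equation}
and, whenever $\rp s\ge-\alpha_\kappa$ and $|s|\ge2\kappa^N$,
\begin{equation}\label{eq:high}
\|x\|+|\tau_\kappa x|\le C\big(\kappa^{1-N}\|(s-\A)x\|+|\B_\kappa x|\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $J=\frac12\diag(Q_\infty,-Q_\infty)$ in case (i) and $J=\frac12Q_\infty$ in case (ii). This matrix has signature $(p,p)$. Hence a linear change of variables independent of $\kappa$ takes $\tau_\kappa x$ to $t=(t_+,t_-)\in\CC^p\times\CC^p$ with $\langle J\tau_\kappa x,\tau_\kappa x\rangle=|t_+|^2-|t_-|^2$. For large $\kappa$, \eqref{eq:green} and \eqref{eq:Qk} give
\[
\rp\langle\A x,x\rangle_X\le\kappa^{N-1}\big(\tfrac98|t_+|^2-\tfrac78|t_-|^2\big).
\]
If $\|\Theta\|\le\frac12$ and $h=t_+-\Theta t_-$, then $|t_+|^2\le2|h|^2+\frac12|t_-|^2$, and so
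\begin{equation}\label{eq:dissh}
\rp\langle\A x,x\rangle_X\le\kappa^{N-1}\big(\tfrac52|h|^2-\tfrac18|t|^2\big).
\end{equation}

We choose $\Theta$ so that the condition $h=0$ is an output feedback. The vectors $t$ for which $\C x=0$ form the range of an isometry $\left[\begin{smallmatrix}A_+\\A_-\end{smallmatrix}\right]:\CC^p\to\CC^{2p}$. Take polar decompositions $A_\pm=U_\pm|A_\pm|$ with $U_\pm$ unitary, and put $\Theta=-\frac12U_+U_-^*$. Then $A_+-\Theta A_-=U_+(|A_+|+\frac12|A_-|)$ and
\[
|A_+|+\tfrac12|A_-|\ge\tfrac12(|A_+|^2+|A_-|^2)=\tfrac12I.
\]
Therefore $\C x=0$ implies $|h|\ge\frac12|t|\ge c\kappa^{1-N}|\B x|$. Since $(\B x,\C x)$ are coordinates for $\tau x$, we can write $h=h_B\B x+h_C\C x$ with $\|h_B\|,\|h_C\|\le C$, and we have just shown that $\|h_B^{-1}\|\le C\kappa^{N-1}$. With $D_\kappa=-h_B^{-1}h_C$ we get $h=h_B\B_\kappa x$, so that \eqref{eq:dissh} implies \eqref{eq:diss}.

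To prove \eqref{eq:high}, put $\hat\sigma=\kappa^{1-N}\rp s$ and $\hat f=\kappa^{1-N}\|(s-\A)x\|$. By \eqref{eq:diss},
\begin{equation}\label{eq:energy}
\hat\sigma\|x\|^2+C^{-1}|\tau_\kappa x|^2\le\hat f\|x\|+C|\B_\kappa x|^2.
\end{equation}
If $\hat\sigma\ge c_0$, Young's inequality gives \eqref{eq:high}. If $|\hat\sigma|\le c_0$, then $|\operatorname{Im}s|=k^N$ with $k\ge\kappa$, and Lemma~\ref{lem:obs} in the Appendix shows that
\[
\|x\|^2\le C_1\big(|\tau_\kappa x|^2+2\hat f^2+2c_0^2\|x\|^2\big).
\]
For $c_0$ small, independently of $\kappa$, we obtain $\|x\|^2\le2C_1(|\tau_\kappa x|^2+2\hat f^2)$. After decreasing $c_0$ once more, this bound lets us absorb the term $\hat\sigma\|x\|^2$ in \eqref{eq:energy}, and \eqref{eq:high} follows.
\end{proof}

With this feedthrough term, stability is decided by the eigenvalues.

\begin{lemma}\label{lem:loop}
Let $\kappa\ge\kappa_0$ and $0\le\alpha\le\alpha_\kappa$, and consider a controller with $D=D_\kappa$. If $A_e$ has no eigenvalue with $\rp s\ge-\alpha$, then the closed loop is $\alpha$-stable.
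\end{lemma}

\begin{proof}
The constants in this proof may depend on the controller. The map $\B_\kappa$ is surjective by Definition~\ref{def:phs}. By variation of constants, the equation $(s-A_e)(x,z)=(f,f_z)$ reduces to $p+d$ linear equations for $(\vec\varphi(a),z)\in\LL\times\CC^d$. Hence $\sigma(A_e)$ consists of eigenvalues. By \eqref{eq:diss},
\[
\rp\langle A_e(x,z),(x,z)\rangle\le C|z|^2-c|\tau x|^2 .
\]
The Lumer--Phillips theorem now shows that $A_e$ generates a semigroup, and integration of this inequality along trajectories shows that $C_e$ is admissible.

For $\rp s\ge-\alpha$ and large $|s|$, \eqref{eq:high} and the controller equation give
\[
\|x\|+|\tau x|\le C(\|f\|+|z|),\qquad |z|\le C|s|^{-1}(|\tau x|+|f_z|).
\]
The resolvent of $A_e$ is thus bounded on the half-plane $\rp s\ge-\alpha$ outside a compact set, and by continuity on all of it. By the Gearhart--Pr\"uss theorem \cite[Thm.~V.1.11]{EngNag}, the growth bound is less than $-\alpha$.
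\end{proof}

\section{Robust regulating controllers with a prescribed rate}\label{sec:rrc}

It remains to move the eigenvalues in the disc $|s|<2\kappa^N$ with a controller of order $O(\kappa)$. After a rescaling, this is achieved by the following lemma.

\begin{lemma}\label{lem:bezout}
Let $L\ge1$, $0\le\theta\le1$ and $\Omega=\{z\in\CC:\rp z\ge-\theta\}$. Let $W,V,F_1,F_2$ be entire $p\times p$ matrix functions such that
\begin{enumerate}[a)]
\item $F_1W+F_2V=I$, and $\|W\|,\|V\|,\|F_2\|\le e^L$ for $|z|\le200$,
\item $W$ is invertible and $\|VW^{-1}\|\le e^L$ on $\Omega\cap\{|z|\ge1\}$, and $\|W(1)^{-1}\|\le e^L$.
\end{enumerate}
Then there are rational matrix functions $U_1,U_2$ without poles in $\Omega$ such that $U_1W+U_2V$ is invertible at every point of $\Omega$ and $[\,I-U_1,\ -U_2\,]$ is strictly proper with McMillan degree at most $CL$. The constant $C$ depends only on $p$.
\end{lemma}

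\begin{proof}
Put $G=VW^{-1}$. Let $\ell\ge1$ be an integer to be chosen at the end. All constants in the proof depend only on $p$.

{\itshape Step 1: approximation of $G$.} We have $|\det W|\le e^{pL}$ for $|z|\le200$ and $|\det W(1)|\ge e^{-pL}$. By Jensen's formula, $\det W$ has at most $CL$ zeros in $|z|\le25$. We also use the minimum modulus theorem \cite[Ch.~I, Thm.~11]{Lev}: if $f$ is holomorphic with $|f|\le M$ on $|z|\le2eR$, $f(0)=1$ and $0<\epsilon<1$, then $\log|f|\ge-C_\epsilon\log M$ on $|z|\le R$ outside discs whose radii sum to at most $4\epsilon R$. Applied to $\det W(1+z)/\det W(1)$ with $R=25$ and $\epsilon=1/100$, it gives $r\in[13,24]$ such that $\|W^{-1}\|\le e^{CL}$ on $|z|=r$. Since $\|W'\|\le e^L$ for $|z|\le25$, a Neumann series yields $\|G\|\le e^{CL}$ on an annulus $\big||z|-r\big|\le e^{-C'L}$.

Write $z^{-\ell}G=G_-+G_+$, where $G_-$ is the sum of the principal parts at the poles in $|z|<r$. On the annulus, $\|z^{-\ell}G\|\le e^{CL}12^{-\ell}$. Cauchy's formula on its two boundary circles gives a bound of the same form for $G_+$ on $|z|\le r$ and for $G_-$ on $|z|\ge r$.

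The rational function $\hat G=z^\ell G_-$ is $O(|z|^{\ell-1})$ at infinity. Its principal parts at finite points are those of $G$ in $|z|<r$, so it has a scalar denominator of degree at most $CL$. The difference $G-\hat G$ has no poles in $\Omega$, and
\begin{equation}\label{eq:Ghat}
\|G(z)-\hat G(z)\|\le e^{CL}(|z|/12)^\ell,\qquad z\in\Omega.
\end{equation}
For $|z|\le r$ this follows from $G-\hat G=z^\ell G_+$. For $|z|\ge r$ it follows from b) and the bound on $G_-$.

{\itshape Step 2: removal of the zeros.} Let $\lambda_1,\dots,\lambda_J$ be the zeros of $\det W$ in $\Omega$, repeated according to multiplicity. They lie in the unit disc, and $J\le CL$. If $J=0$, take $U_1=I$ and $U_2=0$. Otherwise put $W_0=W$ and define recursively
\[
M_j(z)=I-\Pi_j+\frac{z-\lambda_j}{z+4}\,\Pi_j,\qquad W_j=M_j^{-1}W_{j-1},
\]
where $\Pi_j$ is an orthogonal projection of rank one with $\Pi_jW_{j-1}(\lambda_j)=0$. Each $W_j$ is entire, and each step removes one zero of the determinant from $\Omega$. Thus $W=MW_J$ with $M=M_1\cdots M_J$, and $W_J$ is invertible on $\Omega$. On $\Omega$ we have $|z|\le|z+4|$ and $|z|+3\le2|z+4|$, and hence $\|M\|\le2^J$. On the circle $|z|=2$ we have $\|W_J\|\le6^Je^L$.

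{\itshape Step 3: interpolation.} Let $\chi(z)=\prod_j(z-\lambda_j)$ and
\[
U_2(z)=\frac{(z+4)^{-\ell-J}}{2\pi i}\oint_{|\zeta|=2}\frac{\chi(\zeta)-\chi(z)}{\chi(\zeta)(\zeta-z)}\,(\zeta+4)^{\ell+J}W_J(\zeta)F_2(\zeta)\,d\zeta .
\]
By Hermite's formula, $(z+4)^{\ell+J}U_2$ is the polynomial of degree less than $J$ that interpolates $(z+4)^{\ell+J}W_JF_2$ at the $\lambda_j$. Therefore $U_2=O(|z|^{-\ell-1})$ at infinity, and $(W_JF_2-U_2)/\chi$ has no poles in $\Omega$. In the integral, $|\chi(\zeta)|\ge1$ and $|\chi(\zeta)-\chi(z)|\le J(|z|+3)^{J-1}|\zeta-z|$. This gives
\begin{equation}\label{eq:U2}
\|U_2(z)\|\le e^{CL}(6/|z+4|)^\ell,\qquad z\in\Omega .
\end{equation}
Define $U_1=M^{-1}-U_2\hat G$, so that $U_1(\infty)=I$. By a) we have $M^{-1}=W_JW^{-1}=W_JF_1+W_JF_2G$, and hence
\[
U_1=W_JF_1+(W_JF_2-U_2)G+U_2(G-\hat G).
\]
Since $\chi G$ has no poles in $\Omega$, neither has $U_1$. Moreover,
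\[
U_1W+U_2V=\big(I+U_2(G-\hat G)M\big)W_J .
\]
By \eqref{eq:Ghat} and \eqref{eq:U2}, $\|U_2(G-\hat G)M\|\le e^{CL}2^{-\ell}$ on $\Omega$, with $C$ independent of $\ell$. This is less than one for some $\ell\le C'L$. The functions $U_1,U_2$ then have a common scalar denominator of degree $O(L)$, which bounds the McMillan degree.
\end{proof}

We say that $\lambda\in\CC$ is a {\itshape zero of the plant} if $\A x=\lambda x$ and $\C x=0$ for some $x\ne0$. Where the transfer function of the plant is defined, the zeros are exactly the points at which it fails to be surjective.

\begin{theorem}\label{thm:main}
Let $(\A,\B,\C)$ be a port-Hamiltonian system of order $N$ as in Definition~\ref{def:phs} that satisfies Assumption~\ref{ass:H}. If no eigenvalue of $S$ is a zero of the plant, then the following hold.
\begin{enumerate}[a)]
\item There are $c>0$ and $d_0$, depending on the plant and on $S$, such that for every $d\ge d_0$ a controller of order at most $d$ solves the robust output regulation problem with rate $cd^{N-1}$. In particular, if $N\ge2$, every rate $\alpha\ge1$ is achieved with order at most $C\alpha^{1/(N-1)}$.
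\item If the roots of $\mu$ are simple and purely imaginary, then a controller of order $pq$ solves the problem with some positive rate.
\end{enumerate}
If an eigenvalue of $S$ is a zero of the plant, then the problem has no solution for any rate.
\end{theorem}

\begin{proof}
Let $\kappa\ge\kappa_0$, and identify $\LL$ isometrically with $\CC^p$. For $\xi\in\LL$ let $x$ be the solution of $\A x=sx$ with $\vec\varphi(a)=\xi$, and define entire matrix functions by
\[
W(s)\xi=\B_\kappa x,\qquad V(s)\xi=\C x .
\]
The function $V$ does not depend on $\kappa$, and it is singular exactly at the zeros of the plant.

a) Let $\Psi(s)$ be the matrix that takes $\vec\varphi(a)$ to $\vec\varphi(b)$ for the differential equation $\A x=sx$. Gronwall's inequality for $\Lambda_k\vec\varphi$ with $k=1+|s|^{1/N}$ gives
\[
\|\Psi(s)^{\pm1}\|\le\exp\big(C(1+|s|^{1/N})\big).
\]
The vector $\vec\varphi(b)$ is a linear function of $(\B_\kappa x,\C x)$ with norm at most $C\kappa^{N-1}$, and $\xi=\Psi(s)^{-1}\vec\varphi(b)$. Composing with the projection onto $\LL$, we obtain entire functions $F_1^0,F_2^0$ with $F_1^0W+F_2^0V=I$. Let $Z$ be a matrix polynomial that interpolates $V^{-1}$ at the roots of $\mu$, with multiplicities. Then
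\[
F_1=\mu^{-1}(I-ZV)F_1^0,\qquad F_2=Z+(I-ZV)F_2^0
\]
are entire and satisfy $F_1\mu W+F_2V=I$.

Put $R=2\kappa^N$, and take $\kappa$ so large that $|\mu(s)|\ge1$ for $|s|\ge R$. The functions $\mu W,V,F_1^0,F_2^0,F_2$ are bounded by $e^{C\kappa}$ on $|s|\le200R$, with $C$ independent of $\kappa$. By \eqref{eq:high}, $W(s)$ is invertible and $\|V(s)W(s)^{-1}\|\le C\kappa^{N-1}$ when $\rp s\ge-\alpha_\kappa$ and $|s|\ge R$. As $W^{-1}=F_1^0+F_2^0VW^{-1}$, we also have $\|W(R)^{-1}\|\le e^{C\kappa}$.

Lemma~\ref{lem:bezout} therefore applies to the pair $(\mu W,V)$ in the variable $s/R$, with $\theta=\alpha_\kappa/R$ and $L=C\kappa$. It gives rational functions $U_1(s),U_2(s)$ for which
\[
T:=\mu U_1W+U_2V
\]
is invertible on $\rp s\ge-\alpha_\kappa$. Take a minimal realization
\[
[\,I-U_1(s),\ -U_2(s)\,]=C_c(s-A_c)^{-1}[\,B_1,\ B_2\,].
\]
Its dimension is at most $C\kappa$, and $\sigma(A_c)\subset\{\rp s<-\alpha_\kappa\}$. Our controller is
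\begin{equation}\label{eq:controller}
\mu(d/dt)\eta=e,\qquad \dot z_c=(A_c+B_1C_c)z_c+B_2\eta,\qquad u=C_cz_c+D_\kappa e .
\end{equation}

Suppose that $A_e(x,z)=s(x,z)$ with $\rp s\ge-\alpha_\kappa$. The filter state is then $(\eta,s\eta,\dots,s^{q-1}\eta)$. With $\xi=\vec\varphi(a)$ and $u_1=C_cz_c$ we have $z_c=(s-A_c)^{-1}(B_1u_1+B_2\eta)$, and
\begin{equation}\label{eq:eig}
u_1=W(s)\xi,\qquad \mu(s)\eta=V(s)\xi,\qquad U_1(s)u_1+U_2(s)\eta=0 .
\end{equation}
Multiplying the last equation by $\mu(s)$ gives $T(s)\xi=0$, so $\xi=0$ and $u_1=0$. If $\mu(s)\ne0$, it follows that $\eta=0$. If $\mu(s)=0$, then $T(s)=U_2(s)V(s)$, so $U_2(s)$ is invertible and again $\eta=0$. Hence $(x,z)=0$.

By Lemmas~\ref{lem:loop} and~\ref{lem:im}, the controller \eqref{eq:controller} solves the problem with rate $c_0\kappa^{N-1}$. Its order is at most $pq+C\kappa$, and we conclude by taking $\kappa$ to be a small multiple of $d$.

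b) Here we use the low-gain argument of \cite{HamPoh,RebWei}. Fix $\kappa\ge\kappa_0$, and let $i\omega_1,\dots,i\omega_q$ be the roots of $\mu$. If $\rp s\ge0$ and $W(s)\xi=0$, then \eqref{eq:diss} gives $\tau x=0$ and thus $\xi=0$. Together with \eqref{eq:high}, this shows that $G=VW^{-1}$ is holomorphic and bounded on the closed right half-plane. Put $U_1=I$ and
\[
U_2(s)=\epsilon\,\mu(s)\sum_{j=1}^q\frac{G(i\omega_j)^{-1}}{s-i\omega_j}.
\]
This is a polynomial of degree less than $q$, so the filter \eqref{eq:filter} with $u=-U_2(d/dt)\eta+D_\kappa e$ is a controller of order $pq$. We have $T(i\omega_j)=\epsilon\mu'(i\omega_j)W(i\omega_j)$, and elsewhere in $\rp s\ge0$
\[
T(s)=\mu(s)\Big[\Big(1+\sum_j\frac{\epsilon}{s-i\omega_j}\Big)I+\epsilon\sum_jG(i\omega_j)^{-1}\frac{G(s)-G(i\omega_j)}{s-i\omega_j}\Big]W(s).
\]
The scalar multiplying $I$ has real part at least one, and the last sum is bounded. Thus $T$ is invertible on $\rp s\ge0$ for small $\epsilon>0$. Eigenvectors of $A_e$ again satisfy \eqref{eq:eig}, now with $u_1=-U_2(s)\eta$, so there are no eigenvalues with $\rp s\ge0$. By Lemma~\ref{lem:loop} the closed loop is $0$-stable, hence $\alpha$-stable for some $\alpha>0$, and Lemma~\ref{lem:im} applies.

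Finally, suppose that $Sv_0=\lambda v_0$ with $v_0\ne0$, that $V(\lambda)$ is singular, and that the closed loop is $0$-stable. Perturb $F$ so that $Fv_0$ lies outside the range of $V(\lambda)$. By \eqref{eq:steady}, $\C\Pi v_0$ lies in that range, and hence $\Delta v_0\ne0$. For $v(0)=v_0$ the error \eqref{eq:error} is not in $L^2$, so property (3) fails.
\end{proof}

\section{Optimality of the rate for a layered beam}\label{sec:example}

Fix $N\ge1$ and $1<r\le2$. On $[a,b]=[0,11/5]$ consider the system of type (i) with $n=2$, $P_0=\dots=P_{N-1}=0$ and
\begin{equation}\label{eq:beam}
P_N=\begin{bmatrix}0&(-1)^{N+1}\\1&0\end{bmatrix},\quad
\Hh=\begin{bmatrix}\rho^{-1}&0\\0&1\end{bmatrix},\quad
\rho(\zeta)=\begin{cases}r^{2N},&1<\zeta<6/5,\\1,&\text{otherwise.}\end{cases}
\end{equation}
This is a string for $N=1$ and an Euler--Bernoulli beam for $N=2$, in both cases with a heavier middle section. Assumption~\ref{ass:H} holds when $r$ is close to $1$.

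The closed-loop eigenvalues will come from the zeros of an exponential polynomial. It is classical that such zeros lie, asymptotically, where two terms have comparable size \cite{Lan}. We need a version that is uniform in the coefficients and linear in the degree. For this we use the following facts about the analytic capacity $\gamma$, in which $C$ is an absolute constant.
\begin{itemize}
\item The set function $\gamma$ is monotone, a disc of radius $t$ has capacity $t$, and a continuum $\mathcal K$ has $\gamma(\mathcal K)\ge\frac14\operatorname{diam}\mathcal K$ \cite[Ch.~1]{TolBook}.
\item For Borel sets, $\gamma(\bigcup_jE_j)\le C\sum_j\gamma(E_j)$ \cite{Tol03}.
\item If $\nu$ is a finite positive measure with compact support, then the set of $k\notin\operatorname{supp}\nu$ with $|\int(z-k)^{-1}d\nu(z)|>\delta$ has capacity at most $C\nu(\CC)/\delta$. This is \cite[Prop.~2.1]{Tol02} combined with the main theorem of \cite{Tol03}; see also \cite[Prop.~4.16]{TolBook}.
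\end{itemize}

\begin{lemma}\label{lem:zeros}
Let $\beta_0,\dots,\beta_J\in\CC$ be distinct, with $\rp\beta_0>\rp\beta_j$ for $j\ge1$. Let $0<\vartheta\le\pi/2$ satisfy $\rp(e^{i\vartheta}(\beta_1-\beta_0))=0$, and let $c_1\in\CC\setminus\{0\}$. Then there are $A,B>0$ with the following property. If $p_0,\dots,p_J,p_*$ are polynomials of degree at most $m$, where $m\ge1$, $p_0p_*\not\equiv0$ and $p_1=c_1p_0$, then
\[
f(k)=\sum_{j=0}^Jp_j(k)e^{\beta_jk}
\]
has a zero $k$ with $p_*(k)\ne0$ within distance $B$ of the half-strip
\[
\mathcal S=\{te^{i\vartheta}+t':\ Am\le t\le2Am,\ t'\ge0\}.
\]
\end{lemma}

\begin{proof}
Consider the sums $f_a(z)=\sum_ja_je^{\beta_jz}$ with $a_0=1$ and $\sum_{j\ge1}|a_j|=|c_1|/2$. Each has at least two nonzero terms, so it has a zero by Hadamard's factorization theorem. The coefficient vectors $a$ form a compact set. By Rouch\'e's theorem and a finite covering, there are therefore $B,\epsilon>0$ such that every holomorphic function that is within $\epsilon$ of some $f_a$ on $|z|\le B$ has a zero in that disc.

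The function
\[
\psi(k)=\sum_{j\ge1}\big|(p_j/p_0)(k)\,e^{(\beta_j-\beta_0)k}\big|
\]
is continuous with values in $[0,\infty]$. It is at least $|c_1|$ on the edge $t'=0$ of $\mathcal S$, and it tends to zero as $t'\to\infty$. The level set $\{\psi=|c_1|/2\}$ thus separates the two ends of a long parallelogram in $\mathcal S$. Consequently it contains a continuum $\mathcal K\subset\mathcal S$ joining the two horizontal sides, and $\gamma(\mathcal K)\ge\frac14Am\sin\vartheta$.

Let $\nu$ be the sum of the zero-counting measures of $p_*$ and of those $p_j$ that do not vanish identically. Given $0<\delta<1/(2B)$, call a point $k$ {\itshape good} if
\[
\nu(\{|z-k|\le t\})\le\delta t\quad\text{for all }t>0
\]
and $|p_j'(k)/p_j(k)|\le\delta$ for all these $p_j$. By the Vitali covering lemma, the points that violate the first condition are covered by discs whose radii sum to at most $5(J+2)m/\delta$. Since $-p_j'/p_j$ is the Cauchy transform of the zero-counting measure of $p_j$, the facts quoted above show that the points that are not good form a set of capacity at most $C_Jm/\delta$. If $A$ is large in terms of $\delta$, $J$ and $\vartheta$, then $\mathcal K$ contains a good point $k_0$.

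List the zeros $z_1,z_2,\dots$ counted by $\nu$ in order of distance from $k_0$. Then $|z_l-k_0|\ge l/\delta$. In particular $p_*$ has no zero within distance $B$ of $k_0$. For $|z|\le B$ and $p_j\not\equiv0$,
\[
\log\frac{p_j(k_0+z)}{p_j(k_0)}=z\,\frac{p_j'(k_0)}{p_j(k_0)}+O\Big(B^2\sum_{l\ge1}\frac{\delta^2}{l^2}\Big)=O(B\delta).
\]
As $\psi(k_0)=|c_1|/2$, the function $f(k_0+z)/(p_0(k_0)e^{\beta_0k_0})$ differs from some $f_a(z)$ by at most $C\delta$ on $|z|\le B$. Here $C$ does not depend on $m$, $A$ or the polynomials. It remains to choose first $\delta$ with $C\delta<\epsilon$, and then $A$.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider the plant \eqref{eq:beam} with any $W_B,W_C$ as in Definition~\ref{def:phs}. There is a constant $C$, depending only on $N$ and $r$, with the following property. For every controller of order $d\ge0$ such that $A_e$ generates a $C_0$-semigroup, $A_e$ has an eigenvalue $\lambda$ with an eigenvector $(x,z)$ satisfying
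\[
\rp\lambda\ge-C(d+1)^{N-1},\qquad \C x\ne0 .
\]
For this initial state and $v=0$ the error is $e^{\lambda t}\C x$. Hence no controller of order $d$ solves the regulation problem with a rate $\alpha\ge C(d+1)^{N-1}$.
\end{theorem}

\begin{proof}
{\itshape Step 1: the characteristic function.} Put $s=k^N$ with $k\ne0$. The equation $\A x=sx$ means that $\Hh x=(\phi,k^{-N}\phi^{(N)})$, where $\phi\in H^{2N}$ solves
\[
\phi^{(2N)}=(-1)^{N+1}k^{2N}\rho\,\phi .
\]
The roots of $\theta^{2N}=(-1)^{N+1}$ are $\theta_j=\exp\big(i\pi(2j-N-1)/(2N)\big)$, $1\le j\le2N$. Let $\xi^a$ and $\xi^b$ be the coordinates of the vector $(k^{-l}\phi^{(l)})_{l=0}^{2N-1}$ at $a$ and at $b$ with respect to the basis $(\theta_j^l)_{l=0}^{2N-1}$, $1\le j\le2N$. Solving the equation in the three layers gives $\xi^b=\Psi\xi^a$, where, with $\Theta=\diag(\theta_j)$,
\begin{gather*}
\Psi=e^{k\Theta}\,M_r\,e^{kr\Theta/5}\,M_{1/r}\,e^{k\Theta},\\
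(M_r)_{ij}=\frac1{2N}\sum_{l=0}^{2N-1}\Big(\frac{r\theta_j}{\theta_i}\Big)^l=\frac{1-r^{2N}}{2N}\cdot\frac{\theta_i}{\theta_i-r\theta_j}.
\end{gather*}
By Cauchy's determinant formula, all minors of $M_r$ and $M_{1/r}$ are nonzero.

The trace $\tau x$ is linear in $(\xi^a,\xi^b)$, with coefficients that are polynomials in $k$ of degree less than $N$. The conditions $(\B-D\C)x=Kz$ and $(s-\G_1)z=\G_2\C x$ therefore form a system of $2N+d$ equations
\begin{equation}\label{eq:bc}
R_a(k)\xi^a+R_b(k)\xi^b+R_z(k)z=0
\end{equation}
with polynomial coefficients of degree at most $N$. Every zero $k\ne0$ of
\[
f(k)=\det[\,R_a+R_b\Psi,\ R_z\,]
\]
gives an eigenvalue $k^N$ of $A_e$.

For $I\subset\{1,\dots,2N\}$ let $\theta(I)=\sum_{j\in I}\theta_j$. We denote by $R^I$ the columns of $R$ with indices in $I$, and by $M[I,I']$ the minor of $M$ with rows $I$ and columns $I'$. The Cauchy--Binet formula gives
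\begin{equation}\label{eq:f}
f(k)=\sum_{|I_1|=|I_2|=|I_3|}p_{I_1I_3}(k)\,M_r[I_3,I_2]\,M_{1/r}[I_2,I_1]\,e^{k(\theta(I_1)+\frac r5\theta(I_2)+\theta(I_3))},
\end{equation}
where $p_{I_1I_3}=\pm\det[R_a^{I_1^c},R_b^{I_3},R_z]$ has degree at most $m:=N(2N+d)$.

{\itshape Step 2: two terms with proportional coefficients.} Let $\vartheta=\pi/(2N)$ and $U=\{1,\dots,N\}$. We have $\rp\theta_j\ge\sin\vartheta$ for $j\in U$ and $\rp\theta_j\le-\sin\vartheta$ for $j\notin U$. Hence $\beta_0=(2+r/5)\theta(U)$ has strictly the largest real part among the exponents in \eqref{eq:f}, and it occurs only for $I_1=I_2=I_3=U$. All exponents with $(I_1,I_3)\ne(U,U)$ have real part at most $\rp\beta_0-\sin\vartheta$.

Let $U'=\{1,\dots,N-1,2N\}$. Since $\theta_{2N}=-\theta_N$, the triple $(U,U',U)$ gives the exponent $\beta_1=\beta_0-\frac{2r}5\theta_N$. We claim that no other triple gives $\beta_1$. As $\rp\beta_1=\rp\beta_0-\frac{2r}5\sin\vartheta$ and $2r<5$, such a triple has $I_1=I_3=U$, $|I_2|=N$ and $\theta(I_2)=\theta(U')$. Now $\rp(e^{i\vartheta}\theta_j)$ is positive for $j<N$, zero for $j\in\{N,2N\}$ and negative otherwise. So $U$ and $U'$ are the only sets of size $N$ that maximize $\rp(e^{i\vartheta}\theta(I))$, and $I_2=U'$ follows.

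We have shown that the coefficients of $e^{\beta_0k}$ and $e^{\beta_1k}$ in $f$ are nonzero constant multiples of $p_{UU}$, and that $\rp(e^{i\vartheta}(\beta_1-\beta_0))=0$. These constants and the set of exponents depend only on $N$ and $r$.

{\itshape Step 3: $p_{UU}\not\equiv0$.} Suppose otherwise. Then for every large real $k$, \eqref{eq:bc} has a nonzero solution with $\xi^a$ supported in $U^c$ and $\xi^b$ supported in $U$. As $k^N\notin\sigma(\G_1)$, we may normalize it by $|\xi^a|^2+|\xi^b|^2=1$. Let $\chi$ be a smooth function that equals $1$ on $[0,\frac12]$ and vanishes on $[1,\infty)$. Put
\begin{gather*}
\phi_a=\sum_j\xi_j^ae^{k\theta_j\zeta},\qquad \phi_b=\sum_j\xi_j^be^{k\theta_j(\zeta-b)},\\
x(\zeta)=\chi(\zeta)\big(\phi_a,k^{-N}\phi_a^{(N)}\big)+\chi(b-\zeta)\big(\phi_b,k^{-N}\phi_b^{(N)}\big).
\end{gather*}
By \eqref{eq:bc}, $(x,z)\in\D(A_e)$ and the second component of $(k^N-A_e)(x,z)$ vanishes. The first component contains only terms with derivatives of $\chi$, so its norm is at most $Ck^Ne^{-(k/2)\sin\vartheta}$. On the other hand, rescaling $\zeta$ by $k$ near the endpoints gives $\|x\|^2\ge c/k$. This is impossible, because the resolvent of a generator is bounded for large real arguments.

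{\itshape Step 4: conclusion.} Apply Lemma~\ref{lem:zeros} with $p_*(k)=k\det(k^N-\G_1)$. We obtain an eigenvalue $\lambda=k^N\notin\sigma(\G_1)$, where $|k-k_0|\le B$ for some $k_0\in\mathcal S$. Since $0\le\arg k_0\le\pi/(2N)$, we have $\rp k_0^N\ge0$. If $|k_0|\ge C'm$ with a sufficiently large constant $C'$, then $|\arg k|<\pi/(2N)$ and $\rp\lambda>0$. Otherwise
\[
\rp\lambda\ge-|k^N-k_0^N|\ge-NB(C'm+B)^{N-1}\ge-C(d+1)^{N-1}.
\]
If an eigenvector $(x,z)$ had $\C x=0$, then $\lambda\notin\sigma(\G_1)$ would give $z=0$. It would follow that $\B x=0$, hence $\tau x=0$ and $x=0$, a contradiction.
\end{proof}

Let $r$ be so close to $1$ that Assumption~\ref{ass:H} holds, and let $\sigma(S)$ avoid the zeros of the plant. Denote by $\alpha^*(d)$ the supremum of the rates achieved for \eqref{eq:beam} by controllers of order at most $d$. Theorems~\ref{thm:main} and~\ref{thm:lower} together give
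\[
c\,d^{N-1}\le\alpha^*(d)\le C\,d^{N-1}\qquad\text{for all large }d .
\]
This covers the impedance passive choices of $W_B,W_C$ considered in \cite{HumPau}. For those the plant has no zeros with $\rp s>0$, so $\det V\not\equiv0$, and the condition on $S$ excludes only a discrete set of eigenvalues.

\section{Conclusions}

For port-Hamiltonian systems that satisfy Assumption~\ref{ass:H} and have no zeros at the eigenvalues of the exosystem, controllers of large order $d$ achieve robust regulation at a rate proportional to $d^{N-1}$. For every $N$, this growth cannot be improved within the class. The optimality example has a discontinuous density, and particular plants, such as those with constant coefficients, may admit faster rates. The controller \eqref{eq:controller} depends on the model of the plant. We have not estimated its overshoot or the size of the perturbations under which the closed loop remains stable.

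\appendix

\section{A boundary estimate at high frequencies}

\begin{lemma}\label{lem:obs}
Consider a system as in Definition~\ref{def:phs} that satisfies Assumption~\ref{ass:H}. There are $C_1$ and $k_1$ such that for $k\ge k_1$, $\omega=\pm k^N$ and $x\in\D(\A)$,
\[
\|x\|^2\le C_1\big(|\tau_kx|^2+k^{2-2N}\|(i\omega-\A)x\|^2\big).
\]
\end{lemma}

\begin{proof}
In this proof $C$ and the constants in $O(\cdot)$ depend only on $N,P_N,m_1,m_2$, while $C'$ may also depend on $P_0,\dots,P_{N-1}$. Put $f=(i\omega-\A)x$, $\rho=\Hh^{-1}$ and $T=\mp iP_N$, so that $T^*=(-1)^NT$. Define
\[
Y_j=k^{-j}\varphi^{(j)}\quad(0\le j<N),\qquad Y=(Y_0,\dots,Y_{N-1}),\qquad Y_N=T^{-1}\rho\varphi .
\]
Then $Y_j'=kY_{j+1}$ for $j<N-1$, and the differential equation becomes
\begin{equation}\label{eq:g}
Y_{N-1}'=kY_N+g,\qquad |g|\le C'(|Y|+k^{1-N}|f|).
\end{equation}
Let $\mathcal E=|\varphi|^2+k^{-2}|g|^2$. On a unit interval one has $\|u\|_{C^{N-1}}\le C(\|u\|_{L^2}+\|u^{(N)}\|_{L^2})$. Rescaled to intervals of length $1/k\le b-a$, this gives
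\begin{equation}\label{eq:local}
|Y(\eta)|^2\le Ck\int_{[a,b]\cap[\eta-1/k,\eta+1/k]}\mathcal E\,d\zeta,\qquad \eta\in[a,b].
\end{equation}

{\itshape Step 1: two identities.} Let $b_{i,j}=\rp\langle TY_i,Y_j\rangle$. Then $b_{j,i}=(-1)^Nb_{i,j}$ and $b_{N,0}=\langle\rho\varphi,\varphi\rangle$. For $i,j<N$ we have $b_{i,j}'=k(b_{i+1,j}+b_{i,j+1})+O(|Y||g|)$. Define
\[
h_0=\sum_{j=1}^{N-1}(-1)^{j-1}b_{N-j,j},\qquad h_2=\sum_{j=1}^{N-1}(-1)^{j-1}(N-j)\,b_{N-j,j-1},
\]
and $h_1=b_{N,0}-h_0$. These functions are $O(|Y|^2)$. When differentiated, the sums telescope to
\[
h_0'=2kb_{N,1}+O(|Y||g|),\qquad h_2'=k\big((N-1)b_{N,0}+h_0\big)+O(|Y||g|).
\]
For $N=1$ the sums are empty and $b_{1,1}=0$, so these formulas remain valid. As measures,
\[
db_{N,0}=\langle(d\rho)\varphi,\varphi\rangle+\big(2kb_{N,1}+O(|Y||g|)\big)d\zeta .
\]
Consequently
\begin{equation}\label{eq:virial}
\begin{aligned}
dh_1&=\langle(d\rho)\varphi,\varphi\rangle+O(|Y||g|)\,d\zeta,\\
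h_1+k^{-1}h_2'&=N\langle\rho\varphi,\varphi\rangle+O(k^{-1}|Y||g|).
\end{aligned}
\end{equation}

{\itshape Step 2: the weight.} Let $\nu$ be the total variation measure of $\rho$ on $(a,b)$. For parameters $0<\epsilon\le1$ and $\lambda,\lambda_0\ge1$ set
\[
w_k(\zeta)=k\int e^{-\epsilon k|\zeta-\eta|}d\nu(\eta),\qquad \psi(\zeta)=\exp\int_a^\zeta(\lambda_0+\lambda w_k).
\]
We have $|w_k'|\le\epsilon kw_k$ and $\int w_k\le2\nu((a,b))/\epsilon$. In particular $\psi$ is bounded uniformly in $k$.

Suppose that all atoms of $\nu$ are smaller than $\delta_0:=\epsilon/\lambda$. Then there is $\delta<\delta_0$ such that all sufficiently short intervals have measure at most $\delta$, and so $\limsup_{k\to\infty}\|w_k\|_\infty/k\le\delta$. For large $k$ it follows that $\lambda_0+\lambda w_k\le\epsilon k$, and therefore
\[
\lambda_0\psi\le\psi'\le\epsilon k\psi,\qquad |\psi''|\le2\epsilon k\psi' .
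\]
Thus $\psi$ and $\psi'$ vary by at most a factor $e^2$ over distances $1/k$. Put $\mathcal I=\int\psi'\mathcal E$. From \eqref{eq:local} and Fubini's theorem we obtain
\begin{equation}\label{eq:weighted}
\begin{gathered}
\int\psi'|Y|^2+k^{-1}\psi'(a)|Y(a)|^2\le C\mathcal I,\\
\int\psi|\varphi|^2d\nu\le C\int\psi w_k\mathcal E\le C\lambda^{-1}\mathcal I .
\end{gathered}
\end{equation}

{\itshape Step 3: integration.} Let $\mathcal F=(\psi-1)h_1+k^{-1}\psi'h_2$, with values at the endpoints understood as limits. Integrating $d\mathcal F$ and using \eqref{eq:virial}, we find
\begin{multline*}
N\int\psi'\langle\rho\varphi,\varphi\rangle\le|\mathcal F(a)|+|\mathcal F(b)|+\int\psi|\varphi|^2d\nu\\
+C\epsilon\int\psi'|Y|^2+C\int\psi|Y||g| .
\end{multline*}
We also have $\mathcal I\le C\int\psi'\langle\rho\varphi,\varphi\rangle+\int\psi|g|^2$. Hence \eqref{eq:g} and \eqref{eq:weighted} give
\[
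\mathcal I\le C(|\mathcal F(a)|+|\mathcal F(b)|)+\Big(C\epsilon+\frac C\lambda+\frac{C'}{\lambda_0}\Big)\mathcal I+C'k^{2-2N}\int\psi|f|^2 .
\]
Choose $\epsilon$ and $\lambda$ with $C\epsilon+C/\lambda\le\frac14$. This fixes $\delta_0$ in terms of $N,P_N,m_1,m_2$. Then choose $\lambda_0\ge4C'$, so that the middle term can be absorbed. Now $\|x\|^2\le C\mathcal I$, and at each endpoint $|\mathcal F|$ is at most a multiple of $|Y|^2$, uniformly in $k$. This proves the lemma in case (i).

{\itshape Step 4: case (ii).} It suffices to show that $|h_2(a)|\le o(1)|Y(a)|^2$ as $k\to\infty$, uniformly in $x$. By \eqref{eq:weighted} the term $\mathcal F(a)=k^{-1}\psi'(a)h_2(a)$ can then be absorbed as well.

We have $Y(a)\in\Lambda_k\LL$. Choosing a basis of $\LL$ in block echelon form, we see that the subspaces $\Lambda_k\LL$ converge to $\LL_\infty=\LL_0\times\dots\times\LL_{N-1}$, where
\[
\LL_j=\{\xi_j:\ \xi\in\LL,\ \xi_0=\dots=\xi_{j-1}=0\}.
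\]
By \eqref{eq:Qk}, the form $Q_\infty$ is positive semidefinite on $\LL_\infty$. Let $i+j=N-1$. If $i\ne j$, this form vanishes on each of the factors $\LL_i$ and $\LL_j$, so the Cauchy--Schwarz inequality gives $b_{i,j}=0$ on $\LL_\infty$. If $i=j$, then $N$ is odd and $b_{i,i}=0$ identically. Since $h_2$ contains only terms with $i+j=N-1$, it vanishes on $\LL_\infty$, and the required bound follows.
\end{proof}

\end{document}
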